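# Distributed multi-task learning with matrix sparsity regularization: optimal communication without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many communication rounds $K$ machines need to train an $\ell_{2,1}$-regularized multi-task model with $d$ features. For accelerated methods, this number grows with the square root of a condition number. We present a method that brings the duality gap below $\varepsilon$ times the initial dual suboptimality in $O(\sqrt K(1+\log_K d)/\varepsilon)$ rounds. The bound holds for every convex loss that is bounded below, every dataset and every regularization strength, and it needs neither smoothness nor strong convexity. We prove that it is optimal up to an absolute constant when $d\ge (K/\varepsilon)^{20}$, even among randomized protocols with exponentially long messages. When a ridge term is present, restarting and feature screening give a $1/T^2$ rate and a linear rate, again free of the conditioning of the data.

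**Keywords** Distributed learning · Multi-task learning · Communication complexity

## 1 Introduction

In multi-task learning (MTL) (Caruana 1997), related prediction problems are fitted together. A standard way to relate them is the $\ell_{2,1}$-norm, which encourages all tasks to use the same few features (Obozinski et al. 2010). If each task belongs to a different hospital or device, the models must be trained by exchanging messages. Rounds of communication are then usually far more expensive than local computation.

General frameworks for this setting include COCOA+ (Ma et al. 2015), its accelerated relatives (Ma et al. 2017; Zheng et al. 2017) and MOCHA (Smith et al. 2017). The closest work to ours is that of Zhou et al. (2020), who proposed an accelerated dual method for $\ell_{2,1}$-regularized MTL. They summarize their main theorem as a linear rate whose round complexity is proportional to $\sqrt\kappa$, where $\kappa$ is a condition number. Their displayed bound omits a data-dependent factor (Appendix A), so we compare with this intended rate. It requires smooth losses and a ridge term, and it deteriorates without limit as $\kappa$ grows. They leave open the case of a regularizer that is not strongly convex.

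In this paper, we show that the geometry of the $\ell_{2,1}$-norm allows the condition number to be removed. Let

$$\Lambda\overset{\rm def}{=}(\sqrt K-1)\big(1+2\log_K(2d)\big).$$

We make three contributions.

1. We give a method that reaches relative duality gap $\varepsilon$ in $\lceil\Lambda/\varepsilon\rceil+1$ rounds, exchanging one $d$-vector per worker in each direction per round (Theorem 1). It covers nonsmooth losses and the pure $\ell_{2,1}$ regularizer.
2. With a ridge term, we obtain a $1/T^2$ rate (Theorem 2) and a linear rate (Theorem 3). In the latter, $\kappa$ is replaced by a quantity that depends only on the ratio of the two regularizers and the smallest active row of the solution.
3. We prove that $\Omega(\Lambda/\varepsilon)$ rounds are necessary in high dimension (Theorem 4). Thus the dependence on $K$, $d$ and $\varepsilon$ is tight, including the base of the logarithm.

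Several other lines of work bear on this problem. The $\sqrt\kappa$ rate is optimal for restricted classes of algorithms on related problems (Arjevani and Shamir 2015; Hanzely et al. 2020). Recent oracle results improve the classical exponents for matrix games and for $\ell_1$-constrained problems (Karmarkar et al. 2026; Martínez-Rubio et al. 2026; Loginov et al. 2026), but remain polynomial in the scale of the data. Wang et al. (2016) need only one round, under statistical assumptions on the design.

The earlier conditioning-free bounds that we know are polynomial in $d$. The method of Chambolle and Pock (2011), run with local proximal steps, gives $O(\sqrt d/\varepsilon)$ rounds. Under linear constraints, reweighted least squares takes $\tilde O(d^{1/3}\varepsilon^{-8/3})$ iterations for group norms (Chin et al. 2013) and $\tilde O(d^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ for the $\ell_1$-norm (Ene and Vladu 2019). Our bound is logarithmic in $d$.

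## 2 Notation and preliminaries

A matrix $W\in\mathbb R^{d\times K}$ has columns $w^k$, rows $W_{j\cdot}$ and vectorization $w$. We use the following notation.

- $[m]=\{1,\dots,m\}$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|W|$ is the entrywise absolute value.
- $b(W)\in\mathbb R^d$ is the vector of row norms and $\|W\|_{2,1}=\|b(W)\|_1$. Note that $\|W\|_{2,1}\le\|w\|_1\le\sqrt K\|W\|_{2,1}$.
- For $b\ge0$ and $a>0$, $\mathrm{KL}(b,a)=\sum_j\big(b_j\ln(b_j/a_j)-b_j+a_j\big)\ge0$.

**Definition 1** The Huber function with scale $a>0$ is $H_a(z)=z^2/(2a)$ for $|z|\le a$, and $H_a(z)=|z|-a/2$ otherwise. Its derivative is $z/a$ clipped to $[-1,1]$.

**Lemma 1** (Beck 2017, Theorem 10.42) *Let $\Phi=\phi+\psi$, where $\phi$ is $\nu$-strongly convex and $\chi\nu$-smooth, and $\psi$ is proper, closed and convex. The proximal gradient method with step $1/(\chi\nu)$ and momentum $(\sqrt\chi-1)/(\sqrt\chi+1)$ satisfies*

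$$\Phi(z_t)-\Phi(z_\star)\le(1-\chi^{-1/2})^t\Big(\Phi(z_0)-\Phi(z_\star)+\frac\nu2\|z_0-z_\star\|^2\Big).$$

**Lemma 2** (Hoeffding 1963) *Draw a uniform $q$-element subset of a finite set. The fraction of it lying in a fixed subset exceeds its mean by more than $z$ with probability at most $e^{-2qz^2}$. The same holds for deviations below the mean.*

## 3 Problem setup

There are $K\ge2$ workers and a master without data. Worker $k$ holds examples $X^k=[x_1^k,\dots,x^k_{n_k}]$ and convex losses $f_{ki}:\mathbb R\to\mathbb R$. Each loss is bounded below, and we shift it to have infimum zero. With $n=\sum_kn_k$, $\lambda>0$ and $\rho\in(0,1]$, the problem is

$$\min_W\ P(W)\overset{\rm def}{=}\frac1n\sum_{k,i}f_{ki}(\langle x_i^k,w^k\rangle)+\lambda g(w),\qquad g(w)=\rho\|W\|_{2,1}+\frac{1-\rho}2\|W\|^2. \tag{1}$$

This is the formulation of Zhou et al. (2020), with $\rho=1$ also allowed. Put $\tau=\lambda\rho$ and $\nu=\lambda(1-\rho)$, and for $\rho<1$ put $\omega=\rho/(1-\rho)$. Then $P(W)=F(W)+\tau\|W\|_{2,1}$, where

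$$F(W)=\sum_kF_k(w^k),\qquad F_k(z)=\frac1n\sum_if_{ki}(\langle x_i^k,z\rangle)+\frac\nu2\|z\|^2 .$$

Let $W_\star$ be a minimizer and $P_\star=P(W_\star)$. We assume $P_\star>0$, since otherwise $W_\star=0$. Feature $j$ is *active* if row $j$ of $W_\star$ is nonzero. In one *round*, every worker sends a message to the master and receives a reply.

### 3.1 Dual problem

With $A=\mathrm{diag}(X^1,\dots,X^K)$, the dual problem is to minimize

$$D(\alpha)=\frac1n\sum_{k,i}f_{ki}^*(-\alpha_i^k)+\lambda g^*\Big(\frac{A\alpha}{\lambda n}\Big).$$

By Fenchel duality, $\min D=-P_\star$. Hence the gap $P(W)+D(\alpha)$ bounds the suboptimality of both $W$ and $\alpha$. Since $D(0)=0$, the initial dual suboptimality used by Zhou et al. is

$$\epsilon_D^0=D(0)-\min D=P_\star .$$

For $\rho<1$, let $w(\alpha)=\nabla g^*(A\alpha/(\lambda n))$. If the losses are also $(1/\mu)$-smooth, the condition number is $\kappa=\sigma_{\max}/(\nu\mu n)$, where $\sigma_{\max}$ is the squared spectral norm of $A$.

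## 4 Distributed optimization with shared scales

The master maintains one scale $a_{t,j}>0$ for each feature. In round $t$, worker $k$ computes

$$w_t^k\in\operatorname*{argmin}_{z\in\mathbb R^d}\Big\{F_k(z)+\tau\sum_jH_{a_{t,j}}(z_j)\Big\},\qquad u_{t,j}^k=H'_{a_{t,j}}(w^k_{t,j}). \tag{2}$$

A minimizer exists by coercivity. Its optimality condition supplies local dual variables $\alpha_t^k$ with

$$-\alpha^k_{t,i}\in\partial f_{ki}(\langle x_i^k,w_t^k\rangle),\qquad \tfrac1nX^k\alpha_t^k=\nu w_t^k+\tau u_t^k. \tag{3}$$

Let $U_t$ have columns $u_t^k$, and let $R_{t,j}\in[0,\sqrt K]$ be the norm of its $j$th row. To allow rounding, the master may use any $\tilde R_{t,j}\in[R_{t,j}-\delta,R_{t,j}]$. It sets

$$a_{t+1,j}=a_{t,j}\exp\big(\beta(\tilde R_{t,j}-1)\big),\qquad \beta\overset{\rm def}{=}\frac{\ln\sqrt K}{\sqrt K-1}. \tag{4}$$

Note that $0<\beta\le1$ and $\beta\Lambda=\ln(2d\sqrt K)\ge1+\ln d$.

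**Algorithm 1** Shared-scale optimization for (1)

1. Input: scales $a_1$, number of rounds $T$, tolerance $\delta\ge0$.
2. For $t=1,\dots,T$:
   - each worker solves (2) and sends $u_t^k$;
   - the master computes $a_{t+1}$ by (4) and broadcasts it.
3. Let $c=\delta+\max\{1,\max_j\frac1T\sum_t\tilde R_{t,j}\}$.
4. Each worker outputs its part of $\bar W=\frac1T\sum_tW_t$ and $\hat\alpha=\frac1{cT}\sum_t\alpha_t$.

Shared feature scales are classical in MTL (Argyriou et al. 2008). With a quadratic in place of $H_a$, update (4) is a discretized Physarum dynamics (Straszak and Vishnoi 2016), and Bonifaci (2021) analyzes a related flow through relative entropy. Limiting the responses of the blocks to reduce coordination goes back at least to Grigoriadis and Khachiyan (1996). Our observation is that clipping at slope one bounds $R_{t,j}$ by $\sqrt K$ and introduces no bias in the analysis. The step $\beta$ can therefore be independent of the data, the dimension and the accuracy.

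**Remark 1** Each round exchanges $d$ numbers in each direction per worker, as in Zhou et al. For $0<\delta\le1$, a worker may round each $|u_{t,j}^k|$ down to an integer multiple of $\delta/\sqrt K$. The master returns the row sums of squares of these integers, from which every worker can evaluate (4). Messages then have $O(d\log(K/\delta))$ bits.

## 5 Convergence analysis

Like Zhou et al., we assume that local subproblems are solved exactly. The proofs for this section are in Appendix B. The basic estimate is the following.

**Lemma 3** *For every $a_1>0$ and every $W$, Algorithm 1 satisfies*

$$P(\bar W)-P(W)+\frac\nu2\|\bar W-W\|^2\le\frac{\tau\,\mathrm{KL}(b(W),a_1)}{\beta T}+\tau\delta\|W\|_{2,1}.$$

### 5.1 Convergence rate for arbitrary convex losses

One preliminary round fixes the initial scale. Worker $k$ sends $\min_z\{F_k(z)+\tau\|z\|_1\}$, rounded up to a power of two if it is nonzero. The sum of these numbers lies in $[P_\star,2\sqrt KP_\star]$. Dividing it by $2\sqrt K$ gives a number $\underline P$ with

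$$P_\star/(2\sqrt K)\le\underline P\le P_\star. \tag{5}$$

**Theorem 1** *Let $\lambda>0$ and $\rho\in(0,1]$, and set $a_{1,j}=\underline P/(\tau d)$ for all $j$. For every dataset and every $T\ge1$,*

$$P(\bar W)+D(\hat\alpha)\le\Big(\frac\Lambda T+\delta\Big)\epsilon_D^0 .$$

*In particular, with $\delta=0$ the duality gap is at most $\epsilon_G$ once*

$$T\ge(\sqrt K-1)\big(1+2\log_K(2d)\big)\frac{\epsilon_D^0}{\epsilon_G}.$$

**Remark 2** For the synthetic configuration of Zhou et al. ($K=10$, $d=50{,}000$), we have $\Lambda<24$. At relative accuracy $\varepsilon$, Theorem 1 improves on the accelerated bound whenever $\sqrt\kappa\log(1/\varepsilon)\gg\Lambda/\varepsilon$, by a factor that is unbounded in $\kappa$. It also applies when no finite $\kappa$ exists.

### 5.2 Convergence rate for strongly convex regularizers

Here and in Sect. 6, $\rho<1$ and $\delta=0$. We restart Algorithm 1 in the usual way, taking the new scales from the current estimate $\widehat W$. An *epoch* with parameters $r,\theta>0$ uploads $\widehat W$, computes $\hat b=b(\widehat W)$, and runs Algorithm 1 with

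$$T=\Big\lceil\frac{40\Lambda\omega}\theta\Big\rceil,\qquad a_{1,j}=\begin{cases}\hat b_j,&\hat b_j\ge\theta/2,\\ 8r^2/(\theta d),&\text{otherwise.}\end{cases}$$

Its output $\bar W$ is the next estimate.

**Lemma 4** *Let $b=b(W_\star)$. If $\|\widehat W-W_\star\|\le r$ and $\sum_{j:b_j<\theta}b_j\le4r^2/\theta$, then the epoch returns $\bar W$ with*

$$\|\bar W-W_\star\|\le r/2,\qquad P(\bar W)-P_\star\le\nu r^2/4.$$

*Moreover, the locally computable matrix $\widehat W_0=\operatorname{argmin}F$ satisfies $\|\widehat W_0-W_\star\|\le\omega\sqrt d$.*

**Theorem 2** *Given an upper bound $s\ge1$ on the number of active features, a sequence of epochs finds $W$ with $P(W)-P_\star\le\epsilon_P$ in*

$$O\bigg(\log(2d)+\Lambda\rho\sqrt{\frac{s\lambda}{(1-\rho)\epsilon_P}}\bigg)$$

*rounds.*

The $1/T^2$ bound of Zhou et al. involves $\sigma_{\max}$ and a Lipschitz constant, and has $\lambda$ in the denominator. Theorem 2 involves neither constant and has $\lambda$ in the numerator.

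## 6 Linear convergence via feature screening

Let $\gamma>0$ be a lower bound on the norms of the nonzero rows of $W_\star$, and define

$$\chi\overset{\rm def}{=}1+\frac{\rho}{(1-\rho)\gamma}.$$

By Lemma 4, the active features can be identified without smoothness of the losses. On those features, the coupling term is smooth near $W_\star$. We can then take gradient steps on the coupling and proximal steps on the losses, as Hanzely et al. (2020) do for a quadratic coupling.

**Algorithm 2** Screening followed by acceleration

1. Start from $\widehat W=\widehat W_0$ and $r=\omega\sqrt d$. While $r\ge\gamma/2$, run an epoch with $\theta=\gamma$ and halve $r$.
2. Fix to zero all rows outside $\mathcal S=\{j:\|\widehat W_{j\cdot}\|>\gamma/2\}$.
3. On the remaining rows, start from the minimizer of $F(W)+\tau\|w\|_1$ and apply the method of Lemma 1 with
$$\psi(W)=\frac1n\sum_{k,i}f_{ki}(\langle x_i^k,w^k\rangle),\qquad\phi(W)=\frac\nu2\|W\|^2+\tau\sum_{j\in\mathcal S}\Big(H_\gamma(\|W_{j\cdot}\|)+\frac\gamma2\Big).$$

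In Step 3, both the starting point and the proximal map of $\psi$ separate over workers. Each iteration therefore takes one round with $|\mathcal S|$ numbers per message.

**Theorem 3** *Let $T_0=1+40\Lambda\chi\log_2(4\chi\sqrt d)$ and $0<\epsilon_P,\epsilon_G\le\epsilon_D^0$. Algorithm 2 identifies the active features exactly within $T_0$ rounds. After*

$$T\ge T_0+\sqrt\chi\,\ln\Big(2\sqrt K\,\frac{\epsilon_D^0}{\epsilon_P}\Big)$$

*rounds, its iterate satisfies $P(W)-P_\star\le\epsilon_P$. If the losses are $(1/\mu)$-smooth and $\alpha_i^k=-f'_{ki}(\langle x_i^k,w^k\rangle)$, then $P(w(\alpha))+D(\alpha)\le\epsilon_G$ once*

$$T\ge T_0+\sqrt\chi\,\ln\Big(2\sqrt K(1+\kappa)^2\frac{\epsilon_D^0}{\epsilon_G}\Big).$$

The last conclusion is that of the main theorem of Zhou et al., with $\kappa$ now appearing only in the logarithm.

**Remark 3** If $\gamma$ is unknown, one can try $\chi=2,4,8,\dots$, each for its prescribed number of rounds, and keep the best objective value. The costs grow geometrically, so the primal bound changes by a constant factor. Neither $\chi$ nor $\kappa$ dominates the other. Alternating rounds between our methods and an accelerated method attains the best of their bounds up to a constant factor.

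## 7 Lower bound

We now allow arbitrary protocols with unlimited computation and shared randomness. Every message may be shown to every worker. At the end, worker $k$ outputs $w^k$.

**Theorem 4** *Let $K\ge2$, $0<\varepsilon\le1/100$, $d\ge(K/\varepsilon)^{20}$ and $\rho\in(0,1]$. Let every loss equal a convex function $\varphi$ that is zero on $[1,\infty)$ and positive elsewhere, such as the hinge or smoothed hinge loss. There are $n$, $\lambda$ and a finite family of datasets with the following property.*

*Suppose a protocol uses worker messages of at most $2^{d^{1/20}}$ bits and, on each dataset in the family, attains $P(W)\le(1+\varepsilon)P_\star$ with probability at least $1/2$. Then its number of rounds is at least*

$$\frac{\sqrt K\,\log_Kd}{8000\,\varepsilon}.$$

*For the hinge loss and $\rho<1$, the datasets share values of $s$ and $\gamma$ for which $\chi=1+1/(2\varepsilon)$ and $\rho\sqrt{s\lambda/((1-\rho)\varepsilon P_\star)}\le1/\varepsilon$.*

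In this range, $\Lambda\le5\sqrt K\log_Kd$. One value of $\underline P$ works for the whole family, and Remark 1 with $\delta=\varepsilon/2$ gives short messages. Hence Theorem 1 is optimal up to an absolute constant. On these instances, Theorem 2 is also tight up to a constant, and $T_0$ in Theorem 3 is tight up to a logarithmic factor.

The proof, in Appendix D, gives each worker a tree of candidate supports, with one path common to all trees. A nearly optimal solution reveals this path, while a round of communication reveals essentially one level of it. We use round elimination (Miltersen et al. 1998; Sen and Venkatesh 2008), which Kane et al. (2019) applied earlier to convex set disjointness.

## 8 Conclusion

In high dimension, the worst-case round complexity of $\ell_{2,1}$-regularized MTL at relative accuracy $\varepsilon$ is $\Theta(\sqrt K\log_K(d)/\varepsilon)$. A ridge term permits faster rates that still avoid the conditioning of the data.

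Our results count communication and do not bound local computation. The lower bound uses very many examples and places no limit on $\kappa$. It leaves room for better bounds on small samples, on well-conditioned data and for the squared loss.

## Appendix A: The baseline bound

As displayed, Theorem 1 of Zhou et al. has leading factor $(\nu\mu n)^{-1/2}$, with $\sigma_{\max}$ only inside the logarithm. The following example shows that this cannot hold for their algorithm.

Take $d=1$, $n=K$, $\rho=1/2$ and $\lambda=2/K$. Give each task one example $x=\sqrt\sigma$ with loss $(z-y)^2/2$, where $y=(\sigma K)^{-1/2}$. Then $\nu\mu n=1$, $\sigma_{\max}=\sigma$, and their momentum coefficient is zero. The $g^*$ term and its gradient vanish for $\alpha\in[0,y]^K$, so each dual coordinate obeys

$$y-\alpha_t=\frac{\sigma}{1+\sigma}(y-\alpha_{t-1}).$$

Halving the dual error $(y-\alpha_t)^2/2$ takes $\Omega(\sigma)$ rounds, whereas the displayed bound is $\log(2+2\sigma)$. The intended $\sqrt{1+\kappa}$ dependence is attainable by applying Lemma 1 to (1).

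## Appendix B: Convergence analysis

### B.1 Proof of Lemma 3

We first show that

$$e^{\beta(R-1)}-1\le\beta R(R-1)\qquad\text{for }0\le R\le\sqrt K. \tag{6}$$

Put $z=\beta(R-1)$. Since $e^z-1\le ze^z$, it suffices to prove $ze^z\le zR$. If $R\ge1$, concavity of the logarithm on $[1,\sqrt K]$ gives $0\le z\le\ln R$. If $R\le1$, then $z\le0$ and $e^z\ge e^{R-1}\ge R$. This proves (6).

Fix a round and a row, and omit $t$. Write $W_{j\cdot}=a_jU_{j\cdot}+e$. Whenever $e_k\ne0$, we have $U_{jk}=\mathrm{sign}(e_k)$. Thus $\langle U_{j\cdot},e\rangle=\|e\|_1\ge\|e\|$, and

$$\|W_{j\cdot}\|-\langle U_{j\cdot},W_{j\cdot}\rangle\le a_jR_j+\|e\|-a_jR_j^2-\|e\|_1\le a_jR_j(1-R_j).$$

Define $V_t=F(W_t)+\tau\langle U_t,W_t\rangle$. Summing over rows and using (4), (6) and $\tilde R\le R$ gives

$$P(W_t)\le V_t+\frac\tau\beta\big(\|a_t\|_1-\|a_{t+1}\|_1\big). \tag{7}$$

By (2), $-\tau U_t\in\partial F(W_t)$. So $W_t$ minimizes the $\nu$-strongly convex function $F+\tau\langle U_t,\cdot\rangle$. With $b=b(W)$, we obtain

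$$\begin{aligned}V_t+\frac\nu2\|W_t-W\|^2&\le F(W)+\tau\sum_jR_{t,j}b_j\\&\le P(W)+\frac\tau\beta\sum_jb_j\ln\frac{a_{t+1,j}}{a_{t,j}}+\tau\delta\|W\|_{2,1}.\end{aligned}$$

Together with (7), this yields

$$P(W_t)-P(W)+\frac\nu2\|W_t-W\|^2\le\frac\tau\beta\big(\mathrm{KL}(b,a_t)-\mathrm{KL}(b,a_{t+1})\big)+\tau\delta\|W\|_{2,1}.$$

Average over $t$, and use convexity and $\mathrm{KL}\ge0$. □

### B.2 Proof of Theorem 1

Define

$$\mathcal L(W,\alpha)=-\frac1n\sum_{k,i}f_{ki}^*(-\alpha_i^k)-\frac1n\langle A\alpha,w\rangle+\frac\nu2\|W\|^2 .$$

This function is convex in $W$ and concave in $\alpha$. It satisfies $\mathcal L(W,0)\ge0$ and $-D(\alpha)=\inf_W\{\mathcal L(W,\alpha)+\tau\|W\|_{2,1}\}$.

By (3), $\mathcal L(\cdot,\alpha_t)$ has value $F(W_t)$ and gradient $-\tau U_t$ at $W_t$. Hence $\mathcal L(W,\alpha_t)\ge V_t-\tau\langle U_t,W\rangle$ for all $W$. Let $\bar V$ and $\bar U$ denote averages over $t$. Every row of $\bar U$ has norm at most $c$, and $c\ge1$. Concavity gives

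$$\mathcal L(W,\hat\alpha)\ge\frac{\bar V-\tau\langle\bar U,W\rangle}c\ge\frac{\bar V}c-\tau\|W\|_{2,1}.$$

Therefore $\bar V/c\le-D(\hat\alpha)\le P_\star$. Averaging (7), we get

$$P(\bar W)+D(\hat\alpha)\le(c-1)P_\star+\frac{\underline P-\tau\|a_{T+1}\|_1}{\beta T}.$$

By (4), $c-1=\delta+M/(\beta T)$, where $M=\max\{0,\max_j\ln(a_{T+1,j}/a_{1,j})\}$. It remains to show that

$$MP_\star+\underline P-\tau\|a_{T+1}\|_1\le\beta\Lambda P_\star .$$

If $M=0$, this follows from (5) and $\beta\Lambda\ge1$. Otherwise $\tau\|a_{T+1}\|_1\ge e^M\underline P/d$. Maximizing over $M\in\mathbb R$ and using (5), the left side is at most

$$P_\star\ln(dP_\star/\underline P)-P_\star+\underline P\le P_\star\ln(2d\sqrt K)=\beta\Lambda P_\star.\qquad\square$$

### B.3 Proof of Lemma 4

Put $\Delta=8r^2/\theta$, and note that $\|b-\hat b\|\le r$. A row with $\hat b_j\ge\theta/2$ contributes at most $(b_j-\hat b_j)^2/\hat b_j$ to $\mathrm{KL}(b,a_1)$, because $\ln z\le z-1$. These rows contribute at most $2r^2/\theta=\Delta/4$ in total.

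Consider the remaining rows. If such a row has $b_j\ge\theta$, then $b_j-\hat b_j\ge b_j/2$, so $b_j\le4(b_j-\hat b_j)^2/\theta$. With the hypothesis on rows below $\theta$, the remaining $b_j$ sum to at most $\Delta$. Their scales equal $\Delta/d$, so they contribute at most $\Delta\ln d+\Delta$. Thus

$$\mathrm{KL}(b,a_1)\le\Delta(\ln d+5/4)\le10\beta\Lambda r^2/\theta .$$

Lemma 3 and the choice of $T$ give

$$P(\bar W)-P_\star+\frac\nu2\|\bar W-W_\star\|^2\le\nu r^2/4.$$

Since $P(\bar W)-P_\star\ge\frac\nu2\|\bar W-W_\star\|^2$, both bounds follow.

Finally, $0\in\partial F(\widehat W_0)$ and $-\tau U\in\partial F(W_\star)$ for some $U$ whose rows have norm at most one. Strong monotonicity of $\partial F$ gives $\nu\|\widehat W_0-W_\star\|\le\tau\sqrt d$. □

### B.4 Proof of Theorem 2

Let $r_0=\max\{\omega\sqrt d,2\sqrt{\epsilon_P/\nu}\}$, $r_i=2^{-i}r_0$ and $\theta_i=2r_i/\sqrt s$. The row norms of $W_\star$ below $\theta_i$ sum to at most $s\theta_i=4r_i^2/\theta_i$. Starting from $\widehat W_0$, Lemma 4 therefore applies to every epoch by induction.

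Stop after the first epoch $I$ with $r_I\le2\sqrt{\epsilon_P/\nu}$. Its output has error at most $\epsilon_P$, and $r_I>\sqrt{\epsilon_P/\nu}$. The number of rounds is at most

$$\sum_{i=0}^I\Big(2+\frac{20\Lambda\omega\sqrt s}{r_i}\Big)\le2(I+1)+40\Lambda\omega\sqrt{s\nu/\epsilon_P}.$$

To finish, use $I\le1+\log_2\sqrt d+\omega\sqrt{\nu/\epsilon_P}$, $\Lambda\ge1$ and $\omega\sqrt\nu=\rho\sqrt{\lambda/(1-\rho)}$. □

## Appendix C: Feature screening: Proof of Theorem 3

**Identification.** No nonzero row of $W_\star$ has norm below $\gamma$, so Lemma 4 applies throughout Step 1. There are at most $\log_2(4\chi\sqrt d)$ epochs, each of at most $40\Lambda\omega/\gamma+2\le40\Lambda\chi$ rounds. Afterwards $\|\widehat W-W_\star\|<\gamma/2$, and one more round identifies the active set.

**Primal error.** Restrict to matrices supported on $\mathcal S$. The map $z\mapsto H_\gamma(\|z\|)$ is a Moreau envelope of the norm, so it is convex and $(1/\gamma)$-smooth. Thus $\phi$ is $\nu$-strongly convex and $\chi\nu$-smooth. The function $\Phi=\phi+\psi$ satisfies

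$$P\le\Phi\le P+\tau|\mathcal S|\gamma/2\le P+P_\star/2,\qquad\Phi(W_\star)=P_\star .$$

In particular, $W_\star$ minimizes $\Phi$. The starting point $W_0$ has $P(W_0)\le F(W_\star)+\tau\|w_\star\|_1\le\sqrt KP_\star$, so $\Phi(W_0)-P_\star\le\sqrt KP_\star$. By Lemma 1 and strong convexity, $t$ iterations give

$$P(W)-P_\star\le2\sqrt K\,e^{-t/\sqrt\chi}P_\star .$$

**Duality gap.** We use a conversion in the manner of Dünner et al. (2016), now on the full space. The loss term $\psi$ is $\kappa\nu$-smooth, and $\nabla\psi(w)=-A\alpha/n$. Define

$$\Psi(z)=\psi(w)+\langle\nabla\psi(w),z-w\rangle+\lambda g(z).$$

This function is $\nu$-strongly convex, with minimizer $w^+=w(\alpha)$ and minimum $-D(\alpha)$. Also $P(z)\le\Psi(z)+\frac{\kappa\nu}2\|z-w\|^2$.

Let $\Gamma=\Psi(w)-\Psi(w^+)\ge\frac\nu2\|w-w^+\|^2$. Taking $z=w^+$ gives $P(w^+)+D(\alpha)\le\kappa\Gamma$. Taking $z=w+\vartheta(w^+-w)$ with $\vartheta=1/(1+\kappa)$ gives

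$$P_\star\le P(w)-\vartheta\Gamma-\frac\nu2\big(\vartheta(1-\vartheta)-\kappa\vartheta^2\big)\|w^+-w\|^2=P(w)-\vartheta\Gamma .$$

Hence $P(w(\alpha))+D(\alpha)\le\kappa(1+\kappa)(P(w)-P_\star)$, and the claim follows. □

## Appendix D: Lower bound

Put $\xi=d^{1/20}\ge200$ and

$$m=\Big\lfloor\frac{\sqrt K}{100\varepsilon}\Big\rfloor,\quad Q=9K+1,\quad h=\lfloor\log_Q\xi^5\rfloor,\quad N=mh,\quad q=\lceil\xi^{10}\rceil,\quad B=\lceil4^\xi\rceil .$$

Then $1\le m\le\xi/100$, $Q\le\xi$ and $5\le h\le\xi$. Since $Q\le K^5$, we have $N\ge\sqrt K\log_K(d)/(8000\varepsilon)$. We show that $N$ rounds are needed.

Fix disjoint blocks $\Omega_1,\dots,\Omega_m\subset[d]$ of size $\lfloor d/m\rfloor\ge\xi^{19}$. They satisfy

$$qQ^h/|\Omega_i|\le2\xi^{-4}\le1/(100m). \tag{8}$$

### D.1 Random trees

We use ordered $B$-ary trees of depth $N$ whose nodes are labelled by subsets of $[d]$. The root has the empty label. Write a depth $t\ge1$ as $t=(i-1)h+l$ with $l\in[h]$, and say that step $t$ belongs to block $i$. Labels at depth $t$ have size $q_t=qQ^{h-l}$. The *ground set* of step $t$ is $\Omega_i$ if $l=1$, and the parent's label otherwise. It has at least $Qq_t$ elements.

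**One tree.** A node at depth $t-1$ draws and stores a uniform *pool* $E$ of $10q_t$ elements of its ground set. Each child independently receives a uniform $q_t$-subset of $E$ as its label and continues recursively.

**The joint law.** We define a law $\mathcal D_{t-1}(S)$ on $K$ trees rooted at depth $t-1$ with common label $S$, each with a marked leaf. At depth $N$, each tree is a single leaf. Otherwise:

1. Draw uniformly from the ground set disjoint sets $S_t,J_t^1,\dots,J_t^K$ with $|S_t|=q_t$ and $|J_t^k|=9q_t$. Tree $k$ receives the pool $E_t^k=S_t\cup J_t^k$.
2. Draw independent uniform indices $c_1,\dots,c_K\in[B]$. The subtrees at these children, with their marks, are drawn jointly from $\mathcal D_t(S_t)$.
3. Generate all other children independently from their pools, as for one tree.

Marginally, tree $k$ has the one-tree law, and its marked address is uniform and independent of the tree. This follows by induction from the leaves. Indeed, $E_t^k$ is a uniform pool, and given $E_t^k$ the set $S_t$ is a uniform subset of it. So, given the pool and the marked address, all $B$ child subtrees are independent with the prescribed law.

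Worker $k$ sees tree $k$ but not its mark.

**Lemma 5** *Under $\mathcal D_0(\emptyset)$, after fewer than $N$ rounds with messages of at most $L=2^\xi$ bits, any given worker names its marked leaf with probability at most $0.01$.*

*Proof* Let $p(t,T)$ be the supremum of this probability under $\mathcal D_t(S)$ over labels $S$, workers and $T$-round protocols. For $t<N$, we have $p(t,0)\le1/B$. We claim that

$$p(t-1,T)\le p(t,T-1)+\sqrt{KL/B}. \tag{9}$$

By averaging, we may take the protocol to be deterministic. Let $Z_c^k$ be the $c$th child subtree of tree $k$, including its label, and let $M^k$ be the first message of worker $k$. The $Z^k_c$ are independent given $E_t^k$, and $c_k$ is independent of tree $k$. Hence, in nats,

$$I(M^k;c_k,Z^k_{c_k}\mid E_t^k)=\frac1B\sum_cI(M^k;Z_c^k\mid E_t^k)\le\frac{(L+1)\ln2}B\le\frac{2L}B. \tag{10}$$

Let $Y$ comprise everything drawn in Steps 1 and 2. Given $Y$, the messages are independent, and $M^k$ has its conditional law given $(E_t^k,c_k,Z^k_{c_k})$. Consider a modified experiment in which the $M^k$ are drawn independently from their conditional laws given only $E_t^k$. The relative entropy of the true law of $(Y,M^1,\dots,M^K)$ with respect to the modified law is the sum over $k$ of the left side of (10). By Pinsker's inequality, the total variation distance is at most $\sqrt{KL/B}$.

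In both experiments, complete each tree independently. To do so, draw its unmarked children from their true conditional law given $(E_t^k,c_k,Z^k_{c_k},M^k)$, choosing arbitrarily if this event has probability zero. Then run the remaining rounds. In the true experiment, this reproduces the original protocol.

In the modified experiment, $S_t$ and all $J_t^k,c_k,M^k$ can be drawn first and made public. Conditionally on them, the marked subtrees have law $\mathcal D_t(S_t)$, and each worker can perform its completion privately. This is a $(T-1)$-round protocol for those subtrees, which proves (9).

Iterating (9) for $T<N$ gives

$$p(0,T)\le1/B+N\sqrt{KL/B}\le4^{-\xi}+\xi^32^{-\xi/2}<0.01.\qquad\square$$

### D.2 A certificate for the marked leaves

For a leaf $z$, let $v_z$ be $1/q$ times the sum of the indicator vectors of the labels on its path at depths $h,2h,\dots,mh$. Thus $v_z$ has unit mass in each block. All $K$ marked leaves give the same vector $v_\star$.

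The sets $J_t^k$ along the marked paths are pairwise disjoint and avoid the support of $v_\star$. Define $U\in\mathbb R^{d\times K}$ as follows. Row $j$ is the $k$th standard basis vector if $j\in J_t^k$ for some $t$, and is $K^{-1/2}(1,\dots,1)$ otherwise. All rows have unit norm, and $\langle u^k,v_\star\rangle=m/\sqrt K$.

**Lemma 6** *With probability at least $0.99$, every unmarked leaf $z$ of every tree $k$ satisfies $\langle u^k,v_z\rangle\ge m/\sqrt K+0.16$.*

*Proof* Condition on the marked addresses and on all $S_t$ and $J_t^k$. Suppose that $z$ first leaves the marked path at step $t$, in block $i$. Each earlier block contributes $1/\sqrt K$ to $\langle u^k,v_z\rangle$.

The label of $z$ at depth $ih$ is a uniform $q$-subset of $E_t^k$, so its expected fraction in $J_t^k$ is $0.9$. In each later block, its final label is a uniform $q$-subset of that block. The $J$-sets cover at most $qQ^h$ elements there, so by (8) its expected fraction in them is at most $1/(100m)$.

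By Lemma 2 and a union bound, none of these fractions deviates unfavorably by more than $1/(100m)$, except with probability

$$KmB^N\exp\big(-2q/(100m)^2\big)\le\exp(\xi^3-2\xi^8)<0.01 .$$

Outside that event,

$$\langle u^k,v_z\rangle\ge0.89+\frac{m-1}{\sqrt K}-0.02\ge\frac m{\sqrt K}+0.16.\qquad\square$$

Call an outcome *good* if it satisfies the conclusion of Lemma 6.

### D.3 Proof of Theorem 4

**The datasets.** Let $\zeta=2\varepsilon\omega q/\sqrt K$ if $\rho<1$, and $\zeta=1$ otherwise. From its tree, worker $k$ forms

$$C_k=\zeta\operatorname{conv}\{v_z:z\text{ a leaf of tree }k\}+\mathbb R_+^d .$$

This polyhedron lies in $\mathbb R_+^d$, is upward closed and excludes $0$. Hence

$$C_k=\{w\ge0:\langle x,w\rangle\ge1\text{ for all }x\in\mathcal X_k\}$$

for a finite nonempty set $\mathcal X_k\subset\mathbb R^d_+$, chosen by a fixed rule. These vectors are the worker's examples. There are finitely many possible trees, so by repeating examples we can give every worker the same number $n/K$ in every outcome. The family consists of the datasets arising from good outcomes.

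Put $P_0=\tau\zeta m\sqrt K$, and choose $\lambda$ so small that $2P_0<\varphi(1-\varepsilon)/n$. The matrix $W^\circ$ with all columns equal to $\zeta v_\star$ has zero loss and $\tau\|W^\circ\|_{2,1}=P_0$. Its ridge term is $\varepsilon P_0$ if $\rho<1$, and zero otherwise. Thus $P_\star\le(1+\varepsilon)P_0$.

**Recovering the marks.** Suppose the outcome is good and $P(W)\le(1+\varepsilon)P_\star$. Then $P(W)<\varphi(1-\varepsilon)/n$. Since $\varphi$ is nonincreasing, every margin $\langle x,w^k\rangle$ exceeds $1-\varepsilon$. The examples are nonnegative, so $|w^k|\in(1-\varepsilon)C_k$. Worker $k$ can therefore find, without communication, a distribution $\pi^k$ on its leaves with

$$|w^k|\ge(1-\varepsilon)\zeta\sum_z\pi_z^kv_z .$$

Let $\pi_\star^k$ be the weight of its marked leaf. By Lemma 6,

$$(1+\varepsilon)^2\zeta m\sqrt K\ge\|W\|_{2,1}\ge\langle U,|W|\rangle\ge(1-\varepsilon)\zeta\Big(m\sqrt K+0.16\sum_k(1-\pi_\star^k)\Big). \tag{11}$$

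Since $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$ and $\varepsilon m\sqrt K\le K/100$, we get $\frac1K\sum_k\pi_\star^k\ge3/4$.

Run the learning protocol on trees drawn from $\mathcal D_0(\emptyset)$. Let each worker output a sample from $\pi^k$, or an arbitrary leaf if no such distribution exists. Some worker then names its marked leaf with probability at least $0.99\cdot\frac12\cdot\frac34>0.01$. By Lemma 5, the protocol uses at least $N$ rounds.

Applying (11) to $W_\star$ also gives $P_\star\ge(1-\varepsilon)P_0$. So $\underline P=P_0/2$ satisfies (5) throughout the family.

**The hinge loss with $\rho<1$.** We show that $W_\star=W^\circ$. Since $\nu\zeta\|v_\star\|^2=2\varepsilon\tau m/\sqrt K\le0.02\tau$, Lemma 6 implies that $\zeta v_\star$ minimizes $\langle\tau u^k+\nu\zeta v_\star,\cdot\rangle$ over $C_k$.

For any $W$, let $\eta$ be the minimum of $1$ and its largest hinge loss. If $\eta<1$, then $|w^k|\in(1-\eta)C_k$ for all $k$. If $\eta=1$, the inner product below is still nonnegative. In both cases,

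$$\begin{aligned}P(W)&\ge\frac\eta n+\langle\tau U+\nu W^\circ,|W|\rangle-\frac\nu2\|W^\circ\|^2\\&\ge\frac\eta n+(1-\eta)(1+2\varepsilon)P_0-\varepsilon P_0\ \ge\ P(W^\circ),\end{aligned}$$

because $1/n>2P_0$. By strong convexity, $W_\star=W^\circ$. We may therefore take $s=mq$ and $\gamma=\sqrt K\zeta/q=2\varepsilon\omega$, which gives $\chi=1+1/(2\varepsilon)$. Finally, $P_\star\ge P_0=2\varepsilon\nu\omega^2s$, so $\omega\sqrt{s\nu/(\varepsilon P_\star)}\le1/\varepsilon$. □
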